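\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}

\title{Spike Cascades and Non-Uniqueness of the\\
Blahut--Arimoto Flow for Gaussian Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the continuous-time Blahut--Arimoto (BA) flow
$\dot q=\T q-q$ is determined by its initial condition, and show that
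in the textbook case it need not be.
Take a scalar Gaussian source of variance $\sigma^2$, quadratic
distortion and $\beta>1/(2\sigma^2)$, so that the optimal reproduction
law has variance $s^*=\sigma^2-1/(2\beta)$.
Start the flow from a Gaussian law of variance $s_0>0$.
We prove four results.
(i) A global solution exists. Every solution has positive analytic
densities, satisfies the integrated $\chi^2$-dissipation identity, and
converges weakly to the optimum.
(ii) The solution is unique if $s_0>s^*$. If $s_0<s^*$, there is a
\emph{continuum of solutions}. The well-posed flows of the source
conditioned on $[-R,R]$ then have no limit as $R\to\infty$, and
symmetric data admit asymmetric solutions.
(iii) The cause is a \emph{cascade of spikes} that enters from
infinity. The data fix the approximate spacing of the spikes but not
their phase.
(iv) For large $\beta$ and a suitably narrow initial Gaussian, two
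solutions are at total variation distance at least
$1-e^{-t}-\varepsilon$ throughout any prescribed bounded time interval.
No two solutions can be further apart than $1-e^{-t}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The Blahut--Arimoto algorithm~\cite{Blahut1972,Arimoto1972} finds the
optimal reproduction law of a rate-distortion problem by iterating a map
$\T$. Wang~\cite{Wang2026} recently studied the associated differential
equation
\begin{equation}\label{eq:flow}
\dot q_t=\T q_t-q_t .
\end{equation}
That work shows that the free energy decreases at the rate
$\chi^2(\T q_t\|q_t)$, develops a spectral theory of the equilibrium,
and takes as its principal example a Gaussian source with a Gaussian
initial condition.

This example raises a question that precedes convergence:
\emph{does the equation define a dynamics at all?}
There are good reasons to expect so. The flow is the Fisher--Rao
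gradient flow of a convex functional. The vector field is bounded and
continuous in $L^1$. The discrete iteration maps Gaussians to Gaussians
by an explicit formula.

Nevertheless, the answer is negative whenever the initial Gaussian is
narrower than the optimal one. In that case the growth rate
$\T q_0/q_0$ is unbounded, so the far tail reacts first. It need not fill
in evenly. A narrow spike forms, takes over the source symbols around it,
and thereby suppresses growth nearby. The next spike forms a definite
distance further in, and the process repeats. A cascade that comes from
infinity has no first spike, and nothing fixes its phase.

\subsection{Main Contributions}

Let the source be $p=\N(m,\sigma^2)$, with distortion $(x-y)^2$ and
$\beta>1/(2\sigma^2)$. Put $s^*=\sigma^2-1/(2\beta)$ and
$q^*=\N(m,s^*)$. Let $q_0=\N(0,s_0)$ with $s_0>0$. Solutions are
continuously differentiable curves of probability densities in $L^1$.

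\begin{enumerate}[label=(\roman*)]
\item \textbf{Existence and dissipation} (Section~\ref{sec:exist}).
A global solution exists. Every solution satisfies the integrated
dissipation identity, and its free energy gap at time $t$ is at most
$\log(1+\KL(q^*\|q_0)/t)$. The solution is unique if $s_0>s^*$ or
$q_0=q^*$.

\item \textbf{The spike cascade} (Section~\ref{sec:cascade}).
If $s_0<s^*$ and the source is restricted to a long interval, spikes form
one after another from the end of the interval inwards. Near a large
location $a$ their spacing is asymptotic to $\sqrt{\beta^{-1}\log a}$.
The estimates are uniform in the truncation.

\item \textbf{Non-uniqueness} (Section~\ref{sec:nonunique}).
If $s_0<s^*$, there is a continuum of solutions on every initial time
interval. In particular, for $m=0$,
\[
\text{the flow has exactly one solution}
\quad\Longleftrightarrow\quad s_0\ge s^* .
\]

\item \textbf{Solutions at almost maximal distance}
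(Section~\ref{sec:maximal}).
Given $\varepsilon>0$ and $t_1<\infty$, the source $\N(0,1)$ admits
parameters $\beta,s_0$ and two solutions with
$\|q_t-\tilde q_t\|_{\TV}\ge 1-e^{-t}-\varepsilon$ on $[0,t_1]$.
\end{enumerate}

We do not decide uniqueness in the borderline case $s_0=s^*$, $m\neq0$.

\subsection{Relation to Prior Work}

\paragraph{The BA flow}
The dissipation identity is due to Wang~\cite{Wang2026}; we verify it for
every solution. That paper also asserts that the flow preserves Gaussian
laws, and reduces it to an equation for the variance. The map $\T$ does
preserve Gaussian laws, but the flow does not
(Remark~\ref{rem:notgauss}), so the reduction cannot supply existence or
uniqueness. Beretta and Pelillo~\cite{Beretta2025} study related flows
for the capacity of finite channels.

\paragraph{Mixture estimation}
With an empirical measure in place of $p$, equation~\eqref{eq:flow} is
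the Fisher--Rao flow for the nonparametric maximum likelihood estimator
of a Gaussian mixture. See Yan, Wang and Rigollet~\cite{Yan2024} and
Gupta and Mukherjee~\cite{Gupta2026}. There the ratio $\T q/q$ is
bounded. Our uniqueness proof is the usual Picard argument for such a
bounded case, and our free energy bound adapts Arimoto's
relative-entropy argument~\cite{Arimoto1972}. We know of no earlier
treatment of uniqueness in the unbounded case.

\paragraph{Non-uniqueness from infinity}
The classical example is Tychonoff's for the heat
equation~\cite{Tychonoff1935}, where positivity restores
uniqueness~\cite{Widder1944}. For Wennberg's solutions of the Boltzmann
equation~\cite{Wennberg1999}, conservation of energy does so. Our
solutions are positive and obey the exact energy balance. Closest in
spirit is the example of Norris~\cite{Norris1999} for the coagulation
equation, in which different truncations of an infinite chain, built into
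a specially designed kernel, select different solutions. Here the kernel
and the data are Gaussian, and the dynamics creates the chain.
The alternation of nucleation and depletion recalls the Keller--Rubinow
model of Liesegang rings~\cite{Keller1981}. We use no results from these
papers.

\subsection{Organisation}

Section~\ref{sec:setup} puts the flow in exponential form.
Section~\ref{sec:exist} treats existence, dissipation and the well-posed
range. Section~\ref{sec:cascade} constructs the cascade.
Section~\ref{sec:nonunique} deduces non-uniqueness by counting spikes,
and Section~\ref{sec:maximal} shows how large the effect can be.
Section~\ref{sec:conclusion} collects consequences and open cases.

\section{Setup}
\label{sec:setup}

We first fix a normalisation and a notion of solution. A change of time
then makes the flow monotone, and expresses its logarithm as the Gaussian
convolution of a nonnegative function. The later estimates rest on this
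positivity.

\subsection{BA Operator and BA Flow}

After rescaling and reflecting the line, we may assume $2\beta=1$ and
$m\ge0$. Write $v$ for the rescaled initial variance. Thus
\[
p=\N(m,\sigma^2),\qquad q_0=\N(0,v),\qquad q^*=\N(m,\sigma^2-1),
\qquad \sigma>1 .
\]
Let $\varphi$ be the standard normal density. For a nonnegative function
$f$ and a set $E$ we write $f(E)=\int_E f$. Total variation distance is
$\sup_E|q(E)-\tilde q(E)|$.

For a nonzero $q\ge0$ in $L^1(\R)$, put
\[
Z_q=\varphi*q,\qquad
K_q(x,y)=\frac{\varphi(x-y)q(y)}{Z_q(x)} .
\]
If $S$ is $\R$ or a compact interval, put
\[
\T_Sq=\int_S p(x)K_q(x,\cdot)\,dx
=q\cdot\Bigl(\varphi*\frac{\one_S\,p}{Z_q}\Bigr).
\]
The BA operator is $\T=\T_\R$. These operators are unchanged when $q$ is
multiplied by a positive constant. The elementary bound
\begin{equation}\label{eq:Klip}
\|K_q(x,\cdot)-K_{\tilde q}(x,\cdot)\|_1
\le \frac{2\,(\varphi*|q-\tilde q|)(x)}{Z_q(x)}
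\end{equation}
and dominated convergence show that they are continuous in $L^1$.

\begin{definition}[Solution]
A \emph{solution of the BA flow} is a continuously differentiable map
$t\mapsto q_t$ from $[0,\infty)$ to $L^1(\R)$ that takes values in the
probability densities, starts at $q_0$, and satisfies~\eqref{eq:flow}.
\end{definition}

The free energy is $-\int p\log Z_q$. We subtract its minimum, which is
attained at $q^*$, and write
\[
F(q)=\KL(p\|Z_q),\qquad \D(q)=\chi^2(\T q\|q).
\]

\subsection{The Exponential Form}

Put $\tau=e^t-1$ and $Q_\tau=e^tq_t$. By homogeneity, the BA flow is
equivalent to the case $S=\R$ of
\begin{equation}\label{eq:Q}
\partial_\tau Q_\tau=\T_SQ_\tau,\qquad Q_0=q_0 .
\end{equation}
For every $S$ we keep the convention $t=\log(1+\tau)$. Any solution
of~\eqref{eq:Q} increases with $\tau$ and has total mass
$1+p(S)\tau\le e^t$.

Write $Z_\tau=Z_{Q_\tau}$, so that $Z_0=\N(0,1+v)$. The behaviour of the
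flow is governed by
\begin{equation}\label{eq:r}
r(x):=\frac{p(x)}{Z_0(x)}
=\frac{\sqrt{1+v}}{\sigma}
\exp\Bigl(\frac{\gamma x^2}{2}+\frac{m(2x-m)}{2\sigma^2}\Bigr),
\qquad
\gamma:=\frac1{1+v}-\frac1{\sigma^2}<1 .
\end{equation}
The sign of $\gamma$ is the sign of $s^*-s_0$.

\begin{lemma}[Exponential form]\label{lem:exp}
Every solution of~\eqref{eq:Q} satisfies
\begin{equation}\label{eq:exp}
Q_\tau=q_0\,e^{U_\tau},\qquad U_\tau:=\varphi*H_\tau,\qquad
H_\tau:=\one_S\int_0^\tau\frac{p}{Z_u}\,du\le\tau r .
\end{equation}
The function $U_\tau(y)$ is jointly continuous, increasing in $\tau$, and
real analytic in $y$.
\end{lemma}

\begin{proof}
Monotonicity gives $Z_u\ge Z_0$, hence the bound on $H_\tau$. Since
$\gamma<1$, the function $r(x)\sup_{|y|\le Y}|\varphi(x-y)|$ is
integrable for every $Y$, even when $y$ is complex. This gives the
regularity of $U$. For almost every $y$, equation~\eqref{eq:Q} is a
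scalar linear equation whose coefficient is $\partial_\tau U_\tau(y)$.
Solving it gives~\eqref{eq:exp}.
\end{proof}

We call $H_\tau$ the \emph{deposit}. It accumulates quickly at source
points where $Z_\tau$ is small compared with $p$.

\section{Existence, Dissipation, and the Well-Posed Range}
\label{sec:exist}

The flow is well posed when $r$ is bounded. In general we obtain
solutions as limits of truncated flows. We then show that neither the
dissipation identity nor the weak long-time limit can distinguish one
solution from another.

\subsection{Truncated Sources and Their Limits}

\begin{proposition}[Truncation]\label{prop:trunc}
\begin{enumerate}[label=(\alph*)]
\item If $r$ is bounded on $S$, then~\eqref{eq:Q} has exactly one
solution $Q^S$. For compact intervals, $Q^S$ depends continuously on the
endpoints of $S$.
\item If $S_n=[-R_n',R_n]$ with $R_n,R_n'\to\infty$, then a subsequence
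of $Q^{S_n}$ converges to a solution of~\eqref{eq:Q} with $S=\R$.
\end{enumerate}
Convergence is in $L^1$, locally uniformly in $\tau$. In both cases the
functions $U$ also converge, locally uniformly in $(\tau,y)$.
\end{proposition}

\begin{proof}
(a) By~\eqref{eq:Klip}, $\T_S$ has Lipschitz constant at most
$2\sup_Sr$ on the closed set $\{Q\ge q_0\}$. Picard iteration preserves
this set, and every solution lies in it. Continuous dependence follows
from Gronwall's inequality and
$\|\T_SQ-\T_{\tilde S}Q\|_1\le p(S\triangle\tilde S)$.

(b) The curves $Q^S$ are $1$-Lipschitz in $L^1$. The bounds
$U_\tau\le\tau\varphi*r$ and $|\partial_yU_\tau|\le\tau|\varphi'|*r$ give
compactness on bounded sets of $y$. For $0<X<Y$, splitting the source
integral at $|x|=X$ gives
\[
Q^S_\tau(|y|>Y)\le q_0(|y|>Y)+\tau\,p(|x|>X)
+\tau(1+\tau)\frac{\varphi(Y-X)}{Z_0(X)} .
\]
This proves tightness, and the Arzel\`a--Ascoli theorem yields a
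convergent subsequence. Since $\T$ is continuous and
$\|\T_{S_n}Q-\T Q\|_1\le 1-p(S_n)$, the limit satisfies the integral form
of~\eqref{eq:Q}. It is therefore continuously differentiable.

In both cases $Z_\tau(x)$ converges pointwise. Convergence of $U$ follows
from the domination used in Lemma~\ref{lem:exp}.
\end{proof}

The BA flow of the source \emph{conditioned} on $S$ corresponds to
$Q^S_{\tau/p(S)}$. This differs from $Q^S_\tau$ by $\tau(1-p(S))$ in
$L^1$, so the two families have the same limit points as $S\uparrow\R$.

\subsection{Properties Shared by All Solutions}

\begin{theorem}[Existence and dissipation]\label{thm:exist}
The BA flow has a solution, which is unique if $s_0>s^*$ or $q_0=q^*$.
Every solution has positive real analytic densities and satisfies, for
all $t>0$,
\begin{equation}\label{eq:diss}
F(q_t)+\int_0^t\D(q_u)\,du=F(q_0),
\qquad
F(q_t)\le\log\Bigl(1+\frac{\KL(q^*\|q_0)}{t}\Bigr).
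\end{equation}
Moreover $q_t\to q^*$ weakly as $t\to\infty$.
\end{theorem}

\begin{proof}
In the two stated cases $r$ is bounded. Existence, uniqueness and
regularity thus follow from Proposition~\ref{prop:trunc} and
Lemma~\ref{lem:exp}.

For each $x$ we have $1+\partial_t\log Z_{q_t}=(\varphi*\T q_t)/Z_{q_t}$.
The right side is nonnegative, and its integral against $p$ is
$\int(\T q_t)^2/q_t=1+\D(q_t)$. Tonelli's theorem gives the identity
in~\eqref{eq:diss}. In particular $F(q_t)$ is nonincreasing.

Next, $U_\tau=t+\log(q_t/q_0)$ and $\varphi*q^*=p$. Therefore
\[
t+\KL(q^*\|q_0)\ge\int q^*U_\tau=\int pH_\tau
=\int_0^t\!\!\int\frac{p^2}{Z_{q_u}}\,dx\,du\ge t\,e^{F(q_t)},
\]
where the last step uses Jensen's inequality. This is the bound
in~\eqref{eq:diss}. Pinsker's inequality now gives
$\varphi*q_t\to\varphi*q^*$ in $L^1$. The characteristic functions of
$q_t$ consequently converge to that of $q^*$.
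\end{proof}

\begin{remark}[Gaussian laws are not preserved]\label{rem:notgauss}
If $q_t$ were Gaussian on an initial interval, then $U_\tau$ would be a
polynomial of degree at most two for small $\tau$. So would
$\partial_\tau U_\tau|_{\tau=0}=\varphi*r$. By~\eqref{eq:r} this happens
only if $\gamma=m=0$, that is, only if $q_0=q^*$.
\end{remark}

\section{The Spike Cascade}
\label{sec:cascade}

In this section $\gamma>0$ and $Q=Q^S$, where $S=[-R',R]$ and $R'>0$.
The argument is an induction with two halves. Near an existing spike,
little more can be deposited, since the spike would otherwise acquire too
much mass. Slightly further away, the spike is too weak to stop the
deposit from growing. These two ranges differ by a bounded amount, so the
next deposit is narrow and produces another spike.

\subsection{Scales and Spikes}

Define the \emph{barrier} and the \emph{spacing} by
\[
B(y)=\frac{y^2}{2v(1+v)},\qquad \ell(a)=\sqrt{2\log(a/v)}\quad(a>v).
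\]
The barrier satisfies $q_0e^{B}=\sqrt{1+1/v}\,Z_0$.

Fix $\gamma_0\in(0,\gamma]$, and note that $1+v\le1/\gamma_0$. Call $a$
\emph{large} if
\[
\ell(a)\ge\max\{K,\sqrt\sigma\},\qquad a\ge\max\{K\ell(a),2m\},
\]
where $K$ is a sufficiently large constant. The large numbers form a
half-line, because $\ell(a)$ and $a/\ell(a)$ increase once $\ell(a)\ge1$.

The positive constants $c,C$ below depend only on $\gamma_0$. In this
section $o(1)$ denotes a quantity that tends to zero as $K\to\infty$, at
a rate depending only on $\gamma_0$. Hence $K$ too can be fixed in terms
of $\gamma_0$ alone. Section~\ref{sec:maximal} uses this uniformity.

For large $a$, with $\ell=\ell(a)$, we have $a/v=e^{\ell^2/2}$ and
$\sigma\le\ell^2$. It follows that
\begin{equation}\label{eq:scales}
c\,ae^{\ell^2/2}\le B(a)\le ae^{\ell^2/2}\le Ce^{\ell^2},
\qquad r(a/2)\ge1 .
\end{equation}
In particular $a\ell=o(B(a))$. For $|y-a|\le7\ell$ we have
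$B(y)=(1+o(1))B(a)$ and $\ell(y)=\ell+o(1)$. Finally, since $m\ge0$,
\begin{equation}\label{eq:rmono}
r(x)\le r(\xi)\,e^{-\gamma\xi(\xi-|x|)/2}\qquad(|x|\le\xi).
\end{equation}

\begin{definition}[Spike and seed]\label{def:spike}
A point $a>v$ is a \emph{spike born at time $\theta$} if, with
$\ell=\ell(a)$,
\begin{enumerate}[label=(S\arabic*)]
\item $U_\theta(a)\ge B(a)-20a\ell$;
\item $U_\theta(y)\le\bigl(e^{-(y-a)^2/5}+10^{-3}\bigr)B(y)$ for
$a-4\ell\le y\le a+\frac23\ell$;
\item $\theta\,r(a-\ell/4)\le1$.
\end{enumerate}
For large $R$, the \emph{seed} is the number $a_0>R$ with
$a_0-\ell(a_0)=R$. We assign it the birth time $0$.
\end{definition}

Birth times are values of $\tau$. The seed is not a spike, but it
satisfies (S2) and (S3), and it serves to start the induction.

\subsection{A Priori Bounds}

\begin{lemma}\label{lem:apriori}
Let $a$ be large and $\ell=\ell(a)$.
\begin{enumerate}[label=(\alph*)]
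\item For all $y$ and $\tau$,
\[
U_\tau(y)\le\frac{y^2}{2v}+\log Q_\tau([y-1,y+1])
+\tfrac12\log\bigl(C(1+y^2+t)\bigr).
\]
\item Let $t\le B(a)$. Then $H_\tau(I)\le CB(a)$ for every unit interval
$I\subset[-2a,2a]$. For $|y|\le2a$ and $0\le D\le a$,
\[
\int_{|x-y|\ge D}\varphi(x-y)H_\tau(x)\,dx\le CB(a)e^{-D^2/2}.
\]
\item If $a/2\le\xi\le a$ and $\tau\le1/r(\xi)$, then
$Q_\tau([a-1,\infty))\le C\ell^2Z_0(\xi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\varphi(z+h)+\varphi(z-h)\ge(2-h^2)\varphi(z)$. The same
inequality holds for $U_\tau$, since $H_\tau\ge0$. Put
$A=1+1/v+U_\tau(y)$. The arithmetic--geometric mean inequality gives
\[
Q_\tau(y+h)+Q_\tau(y-h)\ge2Q_\tau(y)e^{-Ah^2/2}.
\]
Integration over $0\le h\le A^{-1/2}$ yields
$Q_\tau(y)\le A^{1/2}Q_\tau([y-1,y+1])$. Equivalently,
\[
U_\tau(y)\le\frac{y^2}{2v}+\log Q_\tau([y-1,y+1])
+\tfrac12\log(2\pi vA).
\]
Since $vA\le(1+v)e^{U_\tau(y)}$ and $Q_\tau(\R)\le e^t$, we obtain first
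\begin{equation}\label{eq:crude}
U_\tau(y)\le y^2/v+2t+C,
\end{equation}
and then $vA\le C(1+y^2+t)$.

(b) By~\eqref{eq:crude},
$H_\tau([x,x+1])\le U_\tau(x)/\varphi(1)\le C(1+t+x^2/v)$. This gives the
first claim. Summing over unit intervals gives the second.

(c) Put $E=[a-1,\infty)$. Splitting the source integral at $|x|=\xi$
gives
\[
\partial_\tau Q_\tau(E)\le p(|x|>\xi)+r(\xi)Q_\tau(E).
\]
As $\xi\ge m$, we have $p(|x|>\xi)\le3\sigma p(\xi)$. Gronwall's
inequality gives $Q_\tau(E)\le e\,(q_0(E)+3\sigma Z_0(\xi))$. Finally,
$\sigma\le\ell^2$, and $q_0(E)\le e^{-(a-1)^2/(2v)}\le Z_0(a)\le Z_0(\xi)$
by~\eqref{eq:scales}.
\end{proof}

\subsection{A Spike Suppresses Its Surroundings}

\begin{lemma}[Quiet zone]\label{lem:quiet}
Let $a$ be the seed or a large spike, with birth time $\theta$. Put
$\ell=\ell(a)$ and $\tau_a=1/r(a-2\ell)$, so that $\theta<\tau_a\le1$.
Then
\begin{equation}\label{eq:gap}
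(H_{\tau_a}-H_\theta)\bigl([a-\ell+\tfrac14,\ a+\ell-\tfrac14]\bigr)
=o(B(a)).
\end{equation}
For $\tau\le\tau_a$,
\begin{equation}\label{eq:quiet}
U_\tau(y)\le\bigl(e^{-(y-a)^2/5}+2\cdot10^{-3}\bigr)B(y)
\qquad\bigl(|y-a|\le\tfrac23\ell\bigr).
\end{equation}
If $a$ is a spike with $a^2\le e^{\ell^2/8}$, then~\eqref{eq:quiet} holds
whenever $t\le e^{\ell^2/8}$.
\end{lemma}

\begin{proof}
For the seed, the interval in~\eqref{eq:gap} misses $S$ and carries no
deposit. For a spike, parts (a) and (c) of Lemma~\ref{lem:apriori} give
\[
U_{\tau_a}(a)\le\frac{a^2}{2v}-\frac{(a-2\ell)^2}{2(1+v)}+C\log a
\le B(a)+3a\ell .
\]
By (S1), $U_{\tau_a}(a)-U_\theta(a)\le23a\ell$. The left side
of~\eqref{eq:gap} is therefore at most
\[
23a\ell/\varphi(\ell-\tfrac14)\le C\ell e^{-\ell/4}B(a).
\]

Now let $|y-a|\le\frac23\ell$. The deposit made after time $\theta$ in
$[a-\frac34\ell,a+\frac34\ell]$ has mass $o(B(a))$. All other points are
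at distance at least $\ell/12$ from $y$, and contribute $o(B(a))$ to
$U_\tau(y)$ by Lemma~\ref{lem:apriori}(b). Hence
$U_\tau(y)\le U_\theta(y)+o(B(a))$, and (S2) gives~\eqref{eq:quiet}.

For the last assertion, use Lemma~\ref{lem:apriori}(a) with
$Q_\tau(\R)\le e^t$. Together with (S1) it gives
$U_\tau(a)-U_\theta(a)\le C(a^2+t)\le Ce^{\ell^2/8}$. The new deposit in
$[a-\frac34\ell,a+\frac34\ell]$ then has mass at most
$Ce^{13\ell^2/32}=o(B(a))$, and the same argument applies.
\end{proof}

\subsection{The Next Spike}

\begin{lemma}[Induction step]\label{lem:next}
Let $a$ be the seed, or a large spike with $a-\ell(a)\le R$, and let
$\theta$ be its birth time. There is a spike $a'$, born at a time
$\theta'>\theta$, with $|a'-(a-\ell(a))|\le2$.
\end{lemma}

\begin{proof}
Write $\ell=\ell(a)$ and $I=[a-4\ell,a-\ell/2]$. By (S2),
$U_\theta<B-10a\ell$ on $I$. Let $\theta'$ be the first time in
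$(\theta,\tau_a]$ at which
\begin{equation}\label{eq:hit}
\max_I\,(U_\tau-B)=-10a\ell ,
\end{equation}
and set $\theta'=\tau_a$ if there is no such time. Put
\[
W(\tau)=Q_\tau([a-\tfrac14,\infty)),\qquad
\delta=\varphi(\ell+\tfrac14),\qquad
x_j=a-\ell-\tfrac12-\tfrac j4\quad(0\le j\le3).
\]
Then $[0,x_0]\subset S$, and $\delta B(a)\le ae^{-\ell/4}$
by~\eqref{eq:scales}.

\textit{Step 1 (Partition function ahead of $a$).}
We claim that
\begin{equation}\label{eq:Z}
Z_\tau(x)\le CZ_0(x)+\delta W(\tau)
\qquad(0\le x\le x_0,\ \tau\le\theta').
\end{equation}
Split $\int\varphi(x-y)Q_\tau(y)\,dy$ into four ranges.
\begin{itemize}
\item The range $y\le0$ contributes at most $2\varphi(x)\le CZ_0(x)$.
\item Let $0\le y\le a-4\ell$. We have $H_\tau\le1$ on
$[-(a-2\ell),a-2\ell]$. Hence
$U_\tau(y)\le1+CB(a)e^{-2\ell^2}\le2$ by Lemma~\ref{lem:apriori}(b).
This range contributes at most $e^2Z_0(x)$.
\item Let $a-4\ell\le y\le a-\frac14$. Then $U_\tau(y)\le B(y)-10a\ell$.
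On $I$ this holds by the choice of $\theta'$. On the rest it follows
from~\eqref{eq:quiet}, since $e^{-1/80}+2\cdot10^{-3}<0.99$. Using
$1/v\le e^{\ell^2/2}$ and $Z_0(y)\le e^{4a\ell}Z_0(a)$, the mass of this
range is at most $C\ell e^{\ell^2/4-6a\ell}Z_0(a)\le Z_0(x)$.
\item The range $y\ge a-\frac14$ contributes at most $\delta W(\tau)$.
\end{itemize}

\textit{Step 2 (The mass $W$ stays small).}
By (S3) and Lemma~\ref{lem:apriori}(c),
\[
\delta W(\theta)\le C\ell^2\delta\,Z_0(a-\ell/4)\le Z_0(x_1).
\]
Suppose that $\delta W(\tau)\ge Z_0(x_1)$ at some
$\tau\in[\theta,\theta']$. By~\eqref{eq:Z}, $Z_\tau\le C\delta W$ on
$J=[x_1,x_0]$. Consequently
\[
p(J)\le C\delta W\,\partial_\tau H_\tau(J).
\]
The Gaussian hazard rate is increasing and $x_1\ge m$, so
$p(|x|>x_1)\le C\sigma p(J)$. For $|x|\le x_1$ we also have
$K_{Q_\tau}(x,[a-\frac14,\infty))\le\delta W/Z_\tau(x)$. These bounds give
\[
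W'\le p(|x|>x_1)+\delta W\,\partial_\tau H_\tau([-x_1,x_1])
\le C\ell^2\delta W\,\partial_\tau H_\tau([-a,a]).
\]
Moreover $H_{\tau_a}([-a,a])\le2a+C\ell B(a)$. Since $W$ is increasing,
we may integrate from the time, if any, at which $\delta W$ reaches
$Z_0(x_1)$. This gives
\[
\delta W(\theta')\le Z_0(x_1)\exp\bigl(C\ell^3e^{-\ell/4}a\bigr)
\le Z_0(x_2),
\]
because $Z_0(x_2)/Z_0(x_1)\ge e^{ca}$.

\textit{Step 3 (The level~\eqref{eq:hit} is reached).}
By Step~2 and~\eqref{eq:Z}, $Z_\tau\le CZ_0$ on $[0,x_2]$ for all
$\tau\le\theta'$. Hence $H_{\theta'}\ge c\,\theta'r$ there. Integrating
over $[x_3,x_2]$ and using Lemma~\ref{lem:apriori}(b), we obtain
$\theta'r(x_3)\le CB(a)$. By~\eqref{eq:rmono},
\begin{equation}\label{eq:ahead}
H_{\theta'}(x)\le\theta'r(x)\le CB(a)\,e^{-ca(x_3-|x|)}
\qquad(|x|\le x_3).
\end{equation}
Since $a\ge K\ell$, it follows that
\begin{equation}\label{eq:clock}
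\theta'\,r(a-\tfrac98\ell)\le Ce^{\ell^2-ca\ell}<1 .
\end{equation}
Thus $\theta'<\tau_a$. So~\eqref{eq:hit} holds at time $\theta'$, with
the maximum attained at some $a'\in I$.

\textit{Step 4 (Shape of the new spike).}
Let $I'=[x_3,a-\ell+\frac14]$, an interval of length $\frac32$, and put
$G=\varphi*(\one_{I'}H_{\theta'})$. We claim that
\begin{equation}\label{eq:shape}
U_{\theta'}(y)=G(y)+o(B(a))\qquad(a-6\ell\le y\le a-0.3\,\ell).
\end{equation}
The deposit in $[-x_3,x_3]$ has mass at most $CB(a)/a$
by~\eqref{eq:ahead}. In $[a-\ell+\frac14,a-\ell/4]$ we have
$H_\theta\le1$ by (S3), and the later deposit is covered
by~\eqref{eq:gap}. All remaining points outside $I'$ are at distance at
least $\ell/20$ from $y$, so Lemma~\ref{lem:apriori}(b) applies. This
proves~\eqref{eq:shape}. In particular $G(a')=(1+o(1))B(a)$.

Consider the probability density on $I'$ proportional to
$\varphi(x-y)H_{\theta'}(x)$. Its mean is $y+(\log G)'(y)$. Its variance
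is $1+(\log G)''(y)$, and is at most $\frac9{16}$. Hence $G$ attains its
maximum at a point $y_*\in I'$, and
\[
G(y)\le G(y_*)\,e^{-(y-y_*)^2/5}.
\]
As $I'\subset I$, we have $G(y_*)\le B(y_*)=(1+o(1))B(a)$. Taking $y=a'$
shows that $a'=y_*+o(1)$. Therefore $|a'-(a-\ell)|\le2$.

The last display and~\eqref{eq:shape} now give (S2) for $(a',\theta')$.
Condition (S1) follows from~\eqref{eq:hit}, since
$a\ell\le2a'\ell(a')$. Condition (S3) follows from~\eqref{eq:clock},
since $0\le a'-\ell(a')/4\le a-\frac98\ell$.
\end{proof}

\begin{theorem}[Cascade]\label{thm:cascade}
Let $\gamma>0$, let $R$ be large, and let $R'>0$. Starting from the seed
$a_0$, there are spikes $a_1>\dots>a_n$ with increasing birth times such
that
\begin{equation}\label{eq:spacing}
|a_j-a_{j+1}-\ell(a_j)|\le2\qquad(0\le j<n),
\end{equation}
and $a_n$ is the first of them that is not large.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:next} repeatedly. The condition $a_j-\ell(a_j)\le R$
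persists because $a_j\le R+2$ for $j\ge1$.
\end{proof}

For each $S$ we fix one such sequence and write
$\A(S)=\{a_1,\dots,a_n\}$.

\section{Non-Uniqueness Below the Threshold}
\label{sec:nonunique}

The number of spikes grows without bound as $R$ increases. By continuity,
a spike cannot appear between two existing ones, and the outermost spike
stays near $R$. Spikes must therefore keep moving past every fixed distant
point. This section makes the argument precise. We continue to assume
$\gamma>0$, and $K\ge100$ is now fixed.

\subsection{Detecting and Counting Spikes}

For a solution of~\eqref{eq:Q} and a large $\xi$, define
\[
\Theta(\xi)=\frac{U_\tau(\xi)}{B(\xi)},
\qquad\text{where }\tau=\frac1{r(\xi-\ell(\xi)/4)} .
\]
Write $\Theta_S$ for this function when the solution is $Q^S$. By
Proposition~\ref{prop:trunc}, it is jointly continuous in $\xi$ and the
endpoints of $S$. It also converges locally uniformly along the
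subsequences in part (b) of that proposition.

\begin{lemma}[Detection]\label{lem:detect}
Let $\xi_0/2$ be large, let $R>\xi_0$, and let $\xi\in[\xi_0,R+3]$.
If $\xi\in\A(S)$, then $\Theta_S(\xi)\ge\frac34$. If
$\Theta_S(\xi)>\frac14$, then $\operatorname{dist}(\xi,\A(S))<3$.
\end{lemma}

\begin{proof}
The first claim follows from (S1), (S3) and monotonicity in time.
For the second, choose $j$ with $a_{j+1}\le\xi\le a_j$. Both points are
large, since $a_{j+1}\ge a_j/2\ge\xi_0/2$. The nearer one, $a$, satisfies
$|\xi-a|\le\frac23\ell(a)$. The time in the definition of $\Theta_S(\xi)$
is at most $\tau_a$. Since $e^{-9/5}+2\cdot10^{-3}<\frac14$,
inequality~\eqref{eq:quiet} forces $|\xi-a|<3$. Finally $a\ne a_0$,
because $a_0>R+6$.
\end{proof}

Call two spike sets \emph{matched} on an interval if each point of either
set in that interval is at distance less than $3$ from the other set.
Call a point \emph{clear} if its distance from both sets exceeds $3$.
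Spikes in one set are more than $90$ apart. Hence matched sets have
equally many points between any two clear points of the interval. If the
interval is unbounded above, they also have equally many points above any
clear point of it.

Lemma~\ref{lem:detect} and continuity of $\Theta_S$ give the following
fact, for $\xi_0$ and $S$ as in that lemma:
\begin{equation}\label{eq:match}
\text{if $\tilde S$ is close enough to $S$, then $\A(S)$ and
$\A(\tilde S)$ are matched on $[\xi_0,\infty)$.}
\end{equation}
Indeed, it suffices that the right endpoints differ by less than $1$ and
that $|\Theta_S-\Theta_{\tilde S}|<\frac12$ on $[\xi_0,R+3]$.

\begin{proposition}[Every phase occurs]\label{prop:phase}
If $\xi_0/2$ is large, there are arbitrarily large $R$ for which
$\operatorname{dist}(\xi_0,\A([-R,R]))\le3$.
\end{proposition}

\begin{proof}
Otherwise the distance exceeds $3$ for all $R$ in some half-line.
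By~\eqref{eq:match}, the number of points of $\A([-R,R])$ above $\xi_0$ is
locally constant on that half-line, hence constant. But
by~\eqref{eq:spacing}, the gaps between $\xi_0$ and $R$ have length
$O(\sqrt{\log R})$. The number therefore tends to infinity.
\end{proof}

\subsection{The Main Theorem}

\begin{theorem}[Non-uniqueness]\label{thm:main}
Let $p=\N(m,\sigma^2)$ and $q_0=\N(0,s_0)$, with quadratic distortion and
$0<s_0<\sigma^2-1/(2\beta)$. Let $t_1>0$.
\begin{enumerate}[label=(\Alph*)]
\item The BA flow has a continuum of solutions whose restrictions to
$[0,t_1]$ are pairwise distinct.
\item The flows of the source conditioned on $[-R,R]$ do not converge in
$C([0,t_1];L^1)$ as $R\to\infty$.
\item If $m=0$, some solution is not even in $y$.
\end{enumerate}
\end{theorem}

\begin{proof}
(A) and (B). Choose $\xi_0$ with $\xi_0/2$ large and
$1/r(\xi_0)\le e^{t_1}-1$. Put $\xi_1=\xi_0+\ell(\xi_0)/2$ and
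\[
\mu(Q)=\max_{|\xi-\xi_1|\le3}\Theta(\xi).
\]
This number depends only on the solution up to time $t_1$.

If $\A([-R,R])$ has a point within $3$ of $\xi_1$, then
$\mu(Q^{[-R,R]})\ge\frac34$. If it has a point within $3$ of $\xi_0$,
then by~\eqref{eq:spacing} it has none within $6$ of $\xi_1$. In that
case $\mu(Q^{[-R,R]})\le\frac14$, provided $R>\xi_1$. By
Proposition~\ref{prop:phase}, both cases occur for arbitrarily large $R$.

The continuous function $R\mapsto\mu(Q^{[-R,R]})$ therefore takes each
value $\alpha\in[\frac14,\frac34]$ along a sequence tending to infinity.
Proposition~\ref{prop:trunc}(b) gives a solution of the untruncated flow
with $\mu=\alpha$. These solutions are pairwise distinct on $[0,t_1]$,
and all are limit points of the conditioned flows.

(C) Let $m=0$ and suppose that every solution is even. The solution
$Q^{-S}$ is the reflection of $Q^S$. By
Proposition~\ref{prop:trunc}(b), there is then $R_0>2\xi_0$ such that
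$|\Theta_S-\Theta_{-S}|<\frac12$ on $[\xi_0,2\xi_0]$ whenever
$R,R'\ge R_0$. For these $S$, the sets $\A(S)$ and $\A(-S)$ are matched on
$[\xi_0,2\xi_0]$. The integer
\[
\Delta(S)=\#\bigl(\A(S)\cap(\xi,\infty)\bigr)
-\#\bigl(\A(-S)\cap(\xi,\infty)\bigr)
\]
is thus the same for all clear points $\xi\in[\xi_0,2\xi_0]$.

Given $S$, choose $\xi\in[\xi_0+3,2\xi_0]$ at distance more than $6$ from
both sets. By~\eqref{eq:match}, a small change of $S$ leaves $\xi$ clear
and both counts unchanged. Hence $\Delta([-R_0,R])$ is constant for
$R\ge R_0$. As $R\to\infty$, however, the first count tends to infinity
and the second stays bounded. This is a contradiction.
\end{proof}

Theorems~\ref{thm:exist} and~\ref{thm:main} together show that, for
$m=0$, uniqueness holds exactly when $s_0\ge s^*$.

\section{Solutions at Almost Maximal Distance}
\label{sec:maximal}

Theorem~\ref{thm:main} distinguishes solutions by their tails at early
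times. It leaves open the possibility that they are always nearly equal.
Since every solution dominates $e^{-t}q_0$, any two satisfy
\begin{equation}\label{eq:upper}
\|q_t-\tilde q_t\|_{\TV}\le1-e^{-t}.
\end{equation}
We show that no smaller bound holds uniformly in the parameters. To do
so, we choose them so that the cascade crosses the bulk of the source.

\begin{theorem}[Sharpness of~\eqref{eq:upper}]\label{thm:maximal}
Let $\varepsilon>0$ and $t_1<\infty$. For the source $\N(0,1)$ with
quadratic distortion and every sufficiently large $\beta$, there is
$s_0>0$ such that the BA flow from $\N(0,s_0)$ has two solutions with
\[
\|q_t-\tilde q_t\|_{\TV}\ge1-e^{-t}-\varepsilon
\qquad(0\le t\le t_1).
\]
\end{theorem}

\begin{proof}
Put $L=(2\beta)^{1/3}$ and $s_0=L^{-3}e^{-L^2/2}$. In normalised units,
\[
m=0,\qquad\sigma=L^{3/2},\qquad v=e^{-L^2/2}.
\]
Take $\gamma_0=\frac12$, which fixes $K$ independently of $L$. In this
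proof $o(1)$ refers to $L\to\infty$, and is uniform over
$0\le t\le e^{L^2/8}$. Set
\[
\Omega=\{L^{5/4}\le|y|\le L^{7/4}\},\qquad
\Omega'=\{2L^{5/4}\le|x|\le\tfrac12L^{7/4}\}.
\]

\textit{Step 1 (The new mass lies in $\Omega$).}
We have $p(\Omega')=1-o(1)$. For any solution and any $x\in\Omega'$,
\[
K_{Q_u}(x,\Omega^c)\le(1+u)\,\varphi(L^{5/4})/Z_u(x).
\]
Integrating over $x$ and $u$ gives
\[
Q_\tau(\Omega)\ge\tau\,p(\Omega')
-(1+\tau)\,\varphi(L^{5/4})\,H_\tau(\Omega').
\]
The proof of~\eqref{eq:crude} also applies when $S=\R$. It yields
$H_\tau(\Omega')\le e^{L^2}$ for large $L$. Hence
\begin{equation}\label{eq:bulk}
q_t(\Omega)\ge1-e^{-t}-o(1).
\end{equation}

\textit{Step 2 (Two interlaced combs).}
Every $a\in[\frac12L^{5/4},2L^{7/4}]$ is large, with $\ell(a)=L+o(1)$.
It also satisfies $a^2\le e^{L^2/8}\le e^{\ell(a)^2/8}$. For $i=0,1$ put
\[
\xi_i=\sigma+iL/2,\qquad
E_i=\{y\in\Omega:\operatorname{dist}(|y|,\xi_i+L\mathbb Z)<L/4\}.
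\]
The sets $E_0$ and $E_1$ are disjoint.

Fix $i$. By Proposition~\ref{prop:phase}, there is a sequence
$R\to\infty$ along which $\A([-R,R])$ has a point within $3$ of $\xi_i$.
The interval $[\frac12L^{5/4},2L^{7/4}]$ contains $O(L^{3/4})$ of these
spikes, and their consecutive gaps differ from $L$ by at most $3$. They
all lie within $O(L^{3/4})$ of $\xi_i+L\mathbb Z$.

\textit{Step 3 (There is almost no mass off the comb).}
Let $R\ge3L^{7/4}$ belong to this sequence, and let $y>0$ lie in
$\Omega\setminus E_i$. The nearest spike $a$ satisfies
$1\le|y-a|\le\frac23\ell(a)$. The last assertion of
Lemma~\ref{lem:quiet} gives $U_\tau(y)\le0.9B(y)$ for
$t\le e^{L^2/8}$. Since $Q^{[-R,R]}$ is even,
\[
Q^{[-R,R]}_\tau(\Omega\setminus E_i)
\le\int_{|y|\ge1}\frac{e^{-y^2/(20v)}}{\sqrt{2\pi v}}\,dy=o(1),
\]
uniformly in $R$. A subsequential limit is a solution $q^{(i)}$ with
$q^{(i)}_t(\Omega\setminus E_i)=o(1)$.

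By~\eqref{eq:bulk}, $q^{(0)}_t(E_0)\ge1-e^{-t}-o(1)$. On the other hand
$q^{(1)}_t(E_0)=o(1)$. Taking $L$ large completes the proof.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For a Gaussian source with quadratic distortion, the optimal reproduction
variance is also the threshold for uniqueness of the BA flow from
Gaussian initial laws.

\medskip
\noindent\textbf{Summary of results.}
\begin{enumerate}[label=(\roman*)]
\item From every Gaussian initial law a solution exists. All solutions
satisfy~\eqref{eq:diss} and have the same weak limit.
\item The solution is unique above the threshold. Below it there is a
continuum of solutions, produced by spike cascades of different phases.
\item For suitable parameters, two solutions come arbitrarily close to
the largest distance that the equation permits.
\end{enumerate}

\medskip
\noindent\textbf{Algorithmic implications.}
Any fixed number of discrete BA steps is stable under truncation of the
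source, by continuity of $\T$. Theorem~\ref{thm:main}(B) shows that the
flow lacks this property below the threshold: enlarging the computational
domain never makes the trajectory converge. An initial Gaussian that is
wider than the optimum removes the difficulty. The source law itself is
always such a choice.

\medskip
\noindent\textbf{Open cases.}
When $s_0=s^*$ and $m\ne0$, the ratio $r$ is unbounded but $\gamma=0$, and
neither of our arguments applies. We also do not know whether the damped
iteration $q\mapsto(1-h)q+h\T q$ selects a single solution as $h\to0$.

\end{document}
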